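# A uniformly more powerful e-filter with FDR control at multiple resolutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When features are grouped in several ways, a list of discoveries should have a small false discovery rate (FDR) at every resolution. The Stabilized Flexible E-Filter Procedure (SFEFP) of Yu, Ming, Xiao, Wang and Jing achieves this by passing averaged e-values through the e-filter. We develop the Progressive E-Filter Procedure (PEFP), which uses the same e-values and one uniform random variable. It controls the multilayer FDR under the same assumptions, and its selection always contains that of SFEFP. We characterize all valid improvements of the e-filter and show that a strict improvement must be randomized. Among improvements whose possible outputs are nested, PEFP maximizes the selection probability of every feature, for arbitrary partitions. For hierarchical partitions it is admissible among all improvements. With $M$ layers and $N$ features, its largest gain in effective level is $(1+o(1))M\log N$. For $M=1$, PEFP is the uniformly most powerful rule of Bose and Bartroff. No such rule exists in general for two layers. We show that its optimality can be recovered, at any prescribed selection probability, up to a factor $M$ that is sharp to first order.

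## 1. Introduction

Many feature detection problems are read at more than one resolution. A genetic association study, for instance, reports variants together with the genes that contain them, and both lists must be reliable. Control of the false discovery rate (FDR) [3] for variants does not imply control for genes, because true discoveries tend to share genes while false ones are scattered. One therefore needs a single set of features whose FDR is controlled in each of several layers of groups.

The p-filter [2, 13] solves this problem when p-values are available. The multilayer knockoff filter [9] solves it for knockoff statistics [1], at the price of a constant factor in the level. Building on the e-BH procedure [16] and on knockoff e-values [14], Gablenz and Sabatti [7] introduced the e-filter, which allows arbitrary dependence.

Yu et al. [19] made the e-filter applicable to a large class of base procedures, including knockoffs and data splitting [6]. Their method, SFEFP, converts each run of a base procedure into e-values, averages over runs, and applies the e-filter. Their main result [19, Theorem 4] states that SFEFP controls the FDR in every layer whose base procedures are valid. However, SFEFP can return nothing even when some features are found in every run of every layer (Section 4.1).

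For a single resolution, e-BH has been improved in several ways. Closed e-BH [18] and its admissibility theory [15] use the fact that each input is an e-value on its own, which the inputs of SFEFP need not be. Conditional calibration [10] requires knowledge of conditional null distributions. Randomization needs neither. Xu and Ramdas [17] showed that all e-values may be divided by one uniform variable. Bose and Bartroff [5] introduced a certification constraint and found a randomized rule that maximizes all rejection probabilities under it. Their work is the closest to ours. It does not settle the multilayer problem, since applying their rule in each layer and intersecting the results loses FDR control (Section 4.2).

This paper makes the following contributions.

First, we show that a filter which always contains the e-filter has its FDR guarantee if and only if it is certified in every layer. Thus certification is forced, and no deterministic filter strictly improves the e-filter.

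Second, we propose PEFP. Our main result, Theorem 2, gives the conclusion of [19, Theorem 4] under the same hypotheses for a larger selected set. This set is the largest possible among filters with nested outputs, and it is computed in near-linear time. We determine the largest possible gain, including its leading constant, and prove a stability bound with no gap condition.

Third, we study filters whose outputs need not be nested. For hierarchical layers, PEFP remains admissible. For arbitrary layers, we show that the price of serving all features with one filter is $(1+o(1))M$, in the sense of Theorem 6.

Section 2 fixes notation and recalls SFEFP. Section 3 presents PEFP and its theory. Section 4 gives examples, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Problem setup

There are $N$ features, and $\mathcal H_0\subseteq[N]$ is the unknown set of irrelevant ones. Layer $m\in[M]$ partitions $[N]$ into nonempty groups $\mathcal A_g^{(m)}$, $g\in[G^{(m)}]$, and $h(m,j)$ is the group of feature $j$. For any $\mathcal S\subseteq[N]$, write $\mathcal S^{(m)}=\{h(m,j):j\in\mathcal S\}$. The null groups are $\mathcal H_0^{(m)}=\{g:\mathcal A_g^{(m)}\subseteq\mathcal H_0\}$. We want a large selected set $\mathcal S$ with

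$$
\mathrm{FDR}^{(m)}=\mathbb E\left[\frac{|\mathcal S^{(m)}\cap\mathcal H_0^{(m)}|}{|\mathcal S^{(m)}|\vee1}\right]\le\alpha^{(m)},\qquad m\in[M],
$$

for given $\alpha^{(m)}\in(0,1)$. The layers are *hierarchical* if, of any two partitions, one refines the other. This is assumed only where stated.

### 2.2. Recap: generalized e-values and the e-filter

An *input* is an array $e=(e_g^{(m)})$ of finite nonnegative numbers. Its $m$-th layer consists of *relaxed* (or compound [8]) e-values if $\sum_{g\in\mathcal H_0^{(m)}}\mathbb E e_g^{(m)}\le G^{(m)}$.

In SFEFP, run $r\in[R^{(m)}]$ of layer $m$ applies a base procedure at a level $\alpha_0^{(m)}$. It selects a set $\mathcal G_r^{(m)}$ of groups. Of these, $V_r^{(m)}$ are null, and $\widehat V_r^{(m)}$ estimates this number. The classes $\mathcal K_{\rm finite}$ and $\mathcal K_{\rm asy}$ of [19] consist of threshold procedures for which

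$$
\nu_r^{(m)}:=\mathbb E\left[\frac{V_r^{(m)}}{\widehat V_r^{(m)}\vee\alpha_0^{(m)}}\right]
$$

satisfies $\nu_r^{(m)}\le1$ and $\limsup\nu_r^{(m)}\le1$, respectively. With fixed nonnegative weights $\omega_r^{(m)}$ summing to one, SFEFP forms the input

$$
\bar e_g^{(m)}=\sum_{r}\omega_r^{(m)}e_{gr}^{(m)},\qquad e_{gr}^{(m)}=\frac{G^{(m)}\,\mathbb I\{g\in\mathcal G_r^{(m)}\}}{\widehat V_r^{(m)}\vee\alpha_0^{(m)}}. \tag{1}
$$

We rescale any input into *budgets*

$$
b_g^{(m)}=\alpha^{(m)}e_g^{(m)}/G^{(m)}.
$$

For $u>0$, call a set $\mathcal S$ *self-consistent at $u$* if

$$
|\mathcal S^{(m)}|\,b_g^{(m)}\ge u\qquad\text{for all }m\in[M],\ g\in\mathcal S^{(m)}. \tag{2}
$$

This property is preserved by unions, so there is a largest such set, $\mathcal F(u)$. It decreases in $u$.

The e-filter outputs $\mathcal F(1)$. To see this, recall that it returns the largest set $\mathcal S=\{j:e^{(m)}_{h(m,j)}\ge t^{(m)}\text{ for all }m\}$ whose thresholds satisfy $G^{(m)}/t^{(m)}\le\alpha^{(m)}(|\mathcal S^{(m)}|\vee1)$. Every such set satisfies (2) with $u=1$. Conversely, if $\mathcal F(1)\neq\emptyset$, the thresholds $t^{(m)}=G^{(m)}/(\alpha^{(m)}|\mathcal F(1)^{(m)}|)$ qualify and select $\mathcal F(1)$.

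Hence the output of SFEFP is $\mathcal S_{\rm stab}=\mathcal F(1)$, computed from (1). Throughout, $U$ is uniform on $(0,1]$ and independent of the data and the runs. The set $\mathcal F(U)$ is the e-filter applied to $e/U$, the direct multilayer analog of the procedure in [17].

## 3. Methodology

We first describe all ways of improving the e-filter. We then construct PEFP and compare it with them.

### 3.1. Framework for improving the e-filter

A *filter* assigns measurably to each input $e$ a law $Q_e$ on the subsets of $[N]$, from which $\mathcal S$ is drawn. For a law $Q$, define the *selection probabilities* and the *loads*

$$
\pi_j(Q)=Q(j\in\mathcal S),\qquad \ell_g^{(m)}(Q)=\mathbb E_Q\left[\frac{\mathbb I\{g\in\mathcal S^{(m)}\}}{|\mathcal S^{(m)}|\vee1}\right].
$$

**Definition 1.** A filter is *valid* if, for every $m$ and every $\mathcal H_0$, it has $\mathrm{FDR}^{(m)}\le\alpha^{(m)}$ under every distribution of $e$ for which layer $m$ consists of relaxed e-values. An *improvement* is a valid filter with $Q_e(\mathcal S\supseteq\mathcal F(1))=1$ for all $e$.

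Validity is required layer by layer, so a faulty base procedure in one layer does not affect the others. This is the guarantee proved for the e-filter in [19, Lemma 1].

**Definition 2.** A law $Q$ is *certified* at $e$ if $\ell_g^{(m)}(Q)\le b_g^{(m)}$ for all $m$ and $g$. It is *nested* if its support is totally ordered by inclusion. A filter is certified, or nested, if every $Q_e$ is.

For $M=1$, certification is the constraint of [5]. With a nested filter, if two analysts have the same e-values and different random seeds, one of their lists contains the other. Deterministic filters and $\mathcal F(U)$ are nested.

**Theorem 1 (Characterization).**

(a) *Every certified filter satisfies*

$$
\mathrm{FDR}^{(m)}\le\frac{\alpha^{(m)}}{G^{(m)}}\sum_{g\in\mathcal H_0^{(m)}}\mathbb E e_g^{(m)},\qquad m\in[M], \tag{3}
$$

*and is therefore valid. It remains certified when $\mathcal S$ is replaced by $\mathcal S\cup\mathcal F(1)$.*

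(b) *Suppose $\alpha^{(m)}<1-1/G^{(m)}$ for all $m$. Then every improvement is certified. In particular, the only deterministic improvement is the e-filter itself.*

The optimality results below are stated for certified laws. Under the mild condition in (b), they apply to all improvements.

### 3.2. PEFP: Progressive E-Filter Procedure

#### Construction of the scores

A certified law never selects a group with zero budget. Its output therefore lies in

$$
\mathcal S_{\rm init}=\{j:b^{(m)}_{h(m,j)}>0\text{ for all }m\}.
$$

PEFP starts from this set and lets time run. While $k$ groups of a layer are active, each spends its budget at rate $1/k$. When a group exhausts its budget, its features are removed from all layers. This may deactivate groups in other layers, and the remaining groups then spend faster. The *score* $\sigma_j$ is the time at which feature $j$ is removed. The scheme resembles progressive filling for max-min fair rate allocation [4], from which we take the name.

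---

**Algorithm 1: PEFP**

**Input:** the partitions, the target levels, and the e-values (1).

1. Compute the budgets. Set $\mathcal C_1=\mathcal S_{\rm init}$, $u_0=0$, $c_0^{(m)}=0$, and $\sigma_j=0$ for $j\notin\mathcal C_1$.
2. For $i=1,2,\dots$, while $\mathcal C_i\ne\emptyset$:
   - Set $k_i^{(m)}=|\mathcal C_i^{(m)}|$ and $\displaystyle\delta_i=\min_m\min_{g\in\mathcal C_i^{(m)}}k_i^{(m)}\big(b_g^{(m)}-c_{i-1}^{(m)}\big)$.
   - Set $u_i=u_{i-1}+\delta_i$ and $c_i^{(m)}=c_{i-1}^{(m)}+\delta_i/k_i^{(m)}$.
   - Set $\mathcal C_{i+1}=\{j\in\mathcal C_i:b^{(m)}_{h(m,j)}>c_i^{(m)}\text{ for all }m\}$.
   - Set $\sigma_j=u_i$ for $j\in\mathcal C_i\setminus\mathcal C_{i+1}$.

**Output:** $\mathcal S_{\rm prog}=\{j:\sigma_j\ge U\}$.

---

The algorithm is defined for any input. Each step has $\delta_i>0$ and removes at least one feature. After sorting the budgets and keeping a count of active features in each group, it takes $O(MN\log N)$ operations. Feature $j$ is selected with conditional probability $\sigma_j\wedge1$, so a feature with $\sigma_j\ge1$ is selected for every $U$.

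The scores have an extremal description. For $x\in[0,\infty)^N$, put

$$
k_x^{(m)}(v)=\big|\{j:x_j\ge v\}^{(m)}\big|,\qquad c_x^{(m)}(u)=\int_0^u\frac{dv}{k_x^{(m)}(v)\vee1}.
$$

Call $x$ *affordable* if $c_x^{(m)}(x_j)\le b^{(m)}_{h(m,j)}$ for all $j$ and $m$.

**Lemma 1.** *The vector $\sigma$ is affordable, and every affordable $x$ satisfies $x\le\sigma$ coordinatewise.*

#### Multilayer FDR control and uniform improvement

**Theorem 2 (Main result).** *Consider arbitrary partitions, levels, weights and numbers of runs, with arbitrary dependence among runs and layers.*

(a) *PEFP is certified, and*

$$
\mathrm{FDR}^{(m)}\le\alpha^{(m)}\sum_r\omega_r^{(m)}\nu_r^{(m)},\qquad m\in[M].
$$

*Hence $\mathrm{FDR}^{(m)}\le\alpha^{(m)}$ if the base procedures of layer $m$ are in $\mathcal K_{\rm finite}$. If they are in $\mathcal K_{\rm asy}$ and $R^{(m)}$ is fixed, then $\limsup\mathrm{FDR}^{(m)}\le\alpha^{(m)}$.*

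(b) *For every value of $U$,*

$$
\mathcal S_{\rm stab}\subseteq\mathcal F(U)\subseteq\mathcal S_{\rm prog}.
$$

*Moreover, $\mathcal S_{\rm prog}\ne\mathcal S_{\rm stab}$ with positive conditional probability unless $\mathcal S_{\rm stab}=\mathcal S_{\rm init}$. In that case no certified law selects more than SFEFP.*

(c) *At every input, every nested certified law $Q$ satisfies $\pi_j(Q)\le\sigma_j\wedge1$ for all $j$. Its output can be coupled to be a subset of $\mathcal S_{\rm prog}$.*

**Remark 1 (Comparison with a single resolution).** For one layer of singletons, the scores are

$$
\sigma_j=\int_0^{b_j}\#\{i:b_i>c\}\,dc=\sum_i\min(b_i,b_j).
$$

PEFP is then the rule of Bose and Bartroff [5], who proved that it maximizes every $\pi_j$ among certified laws. We claim no novelty for that rule. With several layers, a removal in one layer changes the spending rates in the others, so the scores cannot be computed layer by layer.

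Suppose each layer has a single run. The e-filter then selects either $\mathcal S_{\rm init}$ or nothing [19, Theorem 3]. For such one-bit inputs, PEFP is optimal among all certified laws.

**Proposition 1 (One-bit inputs).** *If $R^{(m)}=1$ for all $m$, then PEFP selects $\mathcal S_{\rm init}$ with conditional probability*

$$
1\wedge\min_m\frac{\alpha^{(m)}|\mathcal S_{\rm init}^{(m)}|}{\widehat V_1^{(m)}\vee\alpha_0^{(m)}},
$$

*provided $\mathcal S_{\rm init}\neq\emptyset$. No certified law selects any feature with a larger probability.*

#### Power gain and stability guarantee

Let $\rho_j=\max\{u>0:j\in\mathcal F(u)\}$, with $\rho_j=0$ if there is no such $u$. The filter $\mathcal F(U)$ selects $j$ with probability $\rho_j\wedge1$. If all target levels are multiplied by $\lambda$, SFEFP selects $j$ exactly when $\lambda\rho_j\ge1$, and PEFP selects it with certainty exactly when $\lambda\sigma_j\ge1$. Thus $\sigma_j/\rho_j$ is the gain in effective level.

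**Theorem 3 (Sharp gain).**

(a) *For every input and every $j$,*

$$
\rho_j\le\sigma_j\le\Big(1+\sum_{m=1}^M\log G^{(m)}\Big)\rho_j .
$$

(b) *For fixed $M$, there are hierarchical layers and inputs with $N\to\infty$ such that one feature has $\sigma_j\ge1$, while $\max_i\rho_i\le(1+o(1))/(M\log N)$.*

(c) *For fixed $M\ge2$, there are hierarchical layers and inputs with $N\to\infty$ such that $(1-o(1))N$ features have $\sigma_j\ge1$, while $\max_i\rho_i\le(1+o(1))/((M-1)\log N)$.*

The inputs in (b) and (c) have budgets at most one. When $\alpha_0^{(m)}\le\alpha^{(m)}$, they are weighted averages of vectors with entries in $\{0,G^{(m)}/\alpha_0^{(m)}\}$, as in (1). They are relaxed e-values when all features are relevant. In (c), PEFP then has power tending to one, SFEFP selects nothing, and $\mathcal F(U)$ is empty with probability tending to one.

The stability bound in [19, Theorem 5] depends on the gap between the limiting e-values and the limiting thresholds. The selection probabilities of PEFP are stable without any gap.

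**Theorem 4 (Stability).** *For any two inputs,*

$$
\max_j|\sigma_j(e)-\sigma_j(\tilde e)|\le\max_{m,g}\alpha^{(m)}|e_g^{(m)}-\tilde e_g^{(m)}|.
$$

*Suppose that the weights in (1) are equal and that, given the data, the runs within each layer are i.i.d. Let $\mu=\mathbb E[\bar e\mid\text{data}]$ and $\gamma\in(0,1)$. With conditional probability at least $1-\gamma$,*

$$
\max_j\big|\sigma_j(\bar e)\wedge1-\sigma_j(\mu)\wedge1\big|\le2\sqrt\kappa,
\qquad
\kappa=\max_m\frac{\alpha^{(m)}G^{(m)}}{\alpha_0^{(m)}R^{(m)}}\cdot\log\frac{2\sum_mG^{(m)}}{\gamma}.
$$

### 3.3. Comparison with filters that are not nested

For hierarchical layers, any gain over PEFP must be paid for by a feature that PEFP ranks no higher.

**Theorem 5 (Max-min fairness).** *Let the layers be hierarchical, and let $Q$ be any certified law. If $\pi_j(Q)>\sigma_j$ for some $j$, then $\pi_i(Q)<\sigma_i$ for some $i$ with $\sigma_i\le\sigma_j$. In particular, PEFP is admissible: no certified law has all selection probabilities at least as large and one strictly larger.*

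Let $\pi_j^*$ be the maximum of $\pi_j(Q)$ over all certified laws at the given input. For $M=1$, one law attains all these maxima [5]. Section 4.2 shows that this fails for two hierarchical layers. The next theorem quantifies the failure for arbitrary layers. Write $\mathcal T_p=\{j:\pi_j^*\ge p\}$.

**Theorem 6 (The price of $M$ layers).**

(a) *For any partitions, any input and any $p\in(0,1]$, there is a certified law whose output always contains $\mathcal F(1)$ and contains all of $\mathcal T_p$ with probability at least $p/M$.*

(b) *For integers $2\le d<M$ and $\varepsilon>0$, there are $M$ partitions and an input such that $\mathcal T_1\neq\emptyset$ and every certified law satisfies*

$$
\min_{j\in\mathcal T_1}\pi_j(Q)\le\frac{d}{(d-1)(M-d)}+\varepsilon .
$$

Taking $d=\lceil\sqrt M\rceil$ shows that the best constant in (a) is $(1+O(M^{-1/2}))/M$. Drawing $p$ uniformly from $(0,1]$ gives a single certified law with $\pi_j\ge(\pi_j^*)^2/(2M)$ for every $j$. Neither bound depends on $N$ or on the group sizes.

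## 4. Examples for PEFP

PEFP changes only the last step of SFEFP. It therefore improves the eDS-filter, the eDS+gKF-filter and e-MKF of [19] whenever their inputs are relaxed or asymptotically relaxed e-values. The examples below can be checked by hand.

### 4.1. Features that are found in every run

Take a feature layer and a group layer, with $\alpha^{(m)}=0.2$ and $\alpha_0^{(m)}=0.1$. The group procedure always selects the same 28 groups, with $\widehat V=2.8$. Each of these groups has one candidate feature. Seven candidates are strong and 21 are weak.

The feature procedure is run seven times with equal weights. Each run selects the seven strong features and three weak ones, with $\widehat V=1$, and each weak feature appears once. The budgets are $1/14$ for a selected group, $1/5$ for a strong feature and $1/35$ for a weak feature.

A set containing a weak feature can satisfy (2) only for $u\le28/35=0.8$. A nonempty set of strong features can satisfy it only for $u\le7/14$. So SFEFP selects nothing, and $\mathcal F(U)$ is empty with probability $0.2$.

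Algorithm 1 gives $\delta_1=0.8$ and $\delta_2=7(1/14-1/35)=0.3$. The strong features have score $1.1$ and are always selected. The weak ones are selected with probability $0.8$.

### 4.2. Two layers with no uniformly most powerful filter

Let $N=3$. Layer 1 consists of singletons with budgets $(1/4,1/4,1/2)$. Layer 2 has the groups $\{1,2\}$ and $\{3\}$, each with budget $1/2$. Then

$$
\mathcal F(1)=\emptyset,\qquad\rho=(3/4,\,3/4,\,3/4),\qquad\sigma=(3/4,\,3/4,\,7/8).
$$

The law that selects $\{1,3\}$ or $\{2,3\}$ with equal probability is also certified, and it has $\pi=(1/2,1/2,1)$. By Theorem 5, no certified law dominates both.

Now apply the rule of [5] in each layer with a common $U$, and keep the features selected in both layers. This filter contains $\mathcal F(1)$ at every input. At the present input it has $\pi=(3/4,3/4,1)$, and the group $\{3\}$ of layer 2 has load $3/8+1/4>1/2$. By Theorem 1(b), the filter is not valid when the target levels are below $1/2$.

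## 5. Conclusion and discussion

PEFP keeps the assumptions, the FDR guarantee and every discovery of SFEFP. It is the most powerful nested improvement for arbitrary partitions, and it is admissible among all improvements for hierarchical ones.

The improvement uses a random draw, which Theorem 1 shows to be unavoidable. The draw must be made once, and it is useful to report the scores with the selected set. Its influence can be limited. If the e-values of groups not selected by $\mathcal F(1/2)$ are first set to zero, (3) still holds, and the output lies between $\mathcal F(1)$ and $\mathcal F(1/2)$. Reporting fractional discoveries under a modified error rate is a different response to instability, studied in [12].

Our optimality statements concern filters that see only the e-values and are valid in the sense of Definition 1. Methods that use more of the model, such as [10], lie outside this class. So does the use of exchangeability among runs, as in [11]. Theorem 3 gives the largest gain over all inputs, and we have not assessed typical gains by simulation.

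Two questions remain open. We do not know an efficient algorithm for the law in Theorem 6(a), which generally differs from PEFP. We also do not know the best constant in that theorem for hierarchical layers.

## Appendix A. Proofs for Section 3

### A.1. Proof of Theorem 1

(a) Conditioning on the input gives

$$
\mathrm{FDR}^{(m)}=\sum_{g\in\mathcal H_0^{(m)}}\mathbb E\,\ell_g^{(m)}(Q_e),
$$

and (3) follows. Now replace $\mathcal S$ by $\mathcal S\cup\mathcal F(1)$. A group $g\in\mathcal F(1)^{(m)}$ has load at most $1/|\mathcal F(1)^{(m)}|\le b_g^{(m)}$. For any other group, the indicator is unchanged and the denominator does not decrease.

(b) We mix a given input with inputs at which the e-filter is tight. Sun and Wang [15] use a similar device for deterministic procedures and ordinary e-values.

Fix $m$ and omit it from $\alpha$, $G$, $b$ and $\ell$. For $H\subseteq[G]$, let

$$
f_H(e)=\sum_{g\in H}\ell_g(Q_e),\qquad\beta_H(e)=\sum_{g\in H}b_g.
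$$

The null set $\mathcal H_0=\bigcup_{g\in H}\mathcal A_g^{(m)}$ has $\mathcal H_0^{(m)}=H$. So validity gives, for every distribution of $e$,

$$
\mathbb E\beta_H(e)\le\alpha\quad\Longrightarrow\quad\mathbb Ef_H(e)\le\alpha. \tag{4}
$$

For nonempty $K\subseteq[G]$, let $e^K$ be the input with budgets $\mathbb I\{g\in K\}/|K|$ in layer $m$ and budgets one in the other layers. The set $\bigcup_{g\in K}\mathcal A_g^{(m)}$ is self-consistent at $1$. Hence $\mathcal S^{(m)}\supseteq K$ almost surely at $e^K$.

Apply (4) with $H=[G]$ to the distribution with mass $\alpha$ at $e^{[G]}$ and mass $1-\alpha$ at the zero input. This gives $\alpha+(1-\alpha)f_{[G]}(0)\le\alpha$. Thus $f_H(0)=0$ for all $H$.

*Claim. If some input $e^*$ has $f_H(e^*)=\beta_H(e^*)>\alpha$, then $f_H(e)\le\beta_H(e)$ for every $e$.*

To prove it, mix $e$ with $0$ if $\beta_H(e)\ge\alpha$, and with $e^*$ otherwise. The weights can be chosen so that $e$ has positive weight and $\mathbb E\beta_H=\alpha$. By (4), $\mathbb E(f_H-\beta_H)\le0$. The other point of the mixture contributes zero, which proves the claim.

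Fix $g$, and first take $H=[G]\setminus\{g\}$. At $e^{[G]}$ we have $f_H=\beta_H=1-1/G>\alpha$. The claim gives $f_H(e^{\{g\}})\le\beta_H(e^{\{g\}})=0$. Hence $\mathcal S^{(m)}=\{g\}$ almost surely at $e^{\{g\}}$, and $f_{\{g\}}=\beta_{\{g\}}=1$ there. Applying the claim with $H=\{g\}$ gives $\ell_g(Q_e)\le b_g$ for all $e$.

Finally, a point mass is certified exactly when its set is self-consistent at $1$. Such a set is contained in $\mathcal F(1)$. ∎

### A.2. Proof of Lemma 1

For $v\in(u_{i-1},u_i]$ we have $\{j:\sigma_j\ge v\}=\mathcal C_i$. Hence $c_\sigma^{(m)}(u_i)=c_i^{(m)}$. By the definitions of $\delta_i$ and $\mathcal C_{i+1}$, every $j$ satisfies

$$
c_\sigma^{(m)}(\sigma_j)\le b^{(m)}_{h(m,j)}\quad\text{for all }m,\text{ with equality for some }m. \tag{5}
$$

This also holds when $\sigma_j=0$, because one of the budgets of $j$ is then zero. So $\sigma$ is affordable.

Let $x$ be affordable, and suppose that $x_j>\sigma_j$ for some $j$. Choose such a $j$ with the smallest score $s=\sigma_j$. For $v\le s$ we have $\{i:x_i\ge v\}\subseteq\{i:\sigma_i\ge v\}$, since an exception would satisfy $\sigma_i<x_i$ and $\sigma_i<s$. Therefore $c_x^{(m)}(s)\ge c_\sigma^{(m)}(s)$ for every $m$.

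Take a layer with equality in (5). Since $c_x^{(m)}$ is strictly increasing,

$$
b^{(m)}_{h(m,j)}=c_\sigma^{(m)}(s)\le c_x^{(m)}(s)<c_x^{(m)}(x_j)\le b^{(m)}_{h(m,j)},
$$

a contradiction. ∎

### A.3. Proof of Theorem 2

For $x\in[0,1]^N$, let $Q^x$ be the law of $\{j:x_j\ge U\}$. Integrating over $U$ gives

$$
\ell_g^{(m)}(Q^x)=c_x^{(m)}\Big(\max_{j\in\mathcal A_g^{(m)}}x_j\Big).
$$

Hence $Q^x$ is certified if and only if $x$ is affordable.

(a) The functions $c^{(m)}_{\sigma\wedge1}$ and $c^{(m)}_\sigma$ agree on $[0,1]$. So $\sigma\wedge1$ is affordable, and PEFP is certified. By (1),

$$
\sum_{g\in\mathcal H_0^{(m)}}\mathbb E\bar e_g^{(m)}=G^{(m)}\sum_r\omega_r^{(m)}\nu_r^{(m)}.
$$

Substituting this in (3) proves the bound.

(b) For $u>0$, let $x$ equal $u$ on $\mathcal F(u)$ and zero elsewhere. For $j\in\mathcal F(u)$, (2) gives

$$
c_x^{(m)}(x_j)=u/|\mathcal F(u)^{(m)}|\le b^{(m)}_{h(m,j)}.
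$$

So $x$ is affordable, and Lemma 1 yields

$$
\mathcal F(u)\subseteq\{j:\sigma_j\ge u\}. \tag{6}
$$

Since $U\le1$, the inclusions follow. If $\mathcal S_{\rm init}\ne\mathcal S_{\rm stab}$, then $\mathcal S_{\rm init}$ is nonempty, and PEFP outputs it on the event $\{U\le u_1\}$, where $u_1>0$. The last assertion holds because every certified law has $\mathcal S\subseteq\mathcal S_{\rm init}$ almost surely.

(c) Let $Q$ put masses $p_1,\dots,p_n$ on $\mathcal B_1\supsetneq\dots\supsetneq\mathcal B_n$, and set $\mathcal B_{n+1}=\emptyset$. Then $\pi_j(Q)=p_1+\dots+p_i$ for $j\in\mathcal B_i\setminus\mathcal B_{i+1}$. It follows that $Q=Q^x$ with $x=\pi(Q)$. As $Q$ is certified, $x$ is affordable, and Lemma 1 gives $x\le\sigma\wedge1$. Using the same $U$ for both laws provides the coupling. ∎

### A.4. Proof of Proposition 1

All positive budgets of layer $m$ equal $\beta^{(m)}=\alpha^{(m)}/(\widehat V_1^{(m)}\vee\alpha_0^{(m)})$. The first step of Algorithm 1 has $\delta_1=\min_m|\mathcal S_{\rm init}^{(m)}|\beta^{(m)}$. It exhausts all active groups of a minimizing layer, so $\mathcal C_2=\emptyset$. This gives the stated probability.

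A certified law has $\mathcal S\subseteq\mathcal S_{\rm init}$ almost surely. Hence, for every $j$ and $m$,

$$
\pi_j(Q)\le|\mathcal S_{\rm init}^{(m)}|\,\ell^{(m)}_{h(m,j)}(Q)\le|\mathcal S_{\rm init}^{(m)}|\,\beta^{(m)}.\qquad∎
$$

### A.5. Proof of Theorem 3

(a) The lower bound is (6). For the upper bound, assume $\sigma_j>0$ and write $\rho=\rho_j$.

For $0<u\le\sigma_j$, the set $\{i:\sigma_i\ge u\}$ contains $j$. By (5), each of its groups in layer $m$ has budget at least $c_\sigma^{(m)}(u)$. So the set is self-consistent at $\min_mk_\sigma^{(m)}(u)c_\sigma^{(m)}(u)>0$, and this minimum is at most $\rho$. In particular $\rho>0$, and the sets

$$
I_m=\{u\in[\rho,\sigma_j]:k_\sigma^{(m)}(u)\,c_\sigma^{(m)}(u)\le\rho\},\qquad m\in[M],
$$

cover $[\rho,\sigma_j]$.

On $I_m$ we have $\rho/G^{(m)}\le c_\sigma^{(m)}(u)\le\rho$. Almost everywhere on $I_m$, the increasing function $\log c_\sigma^{(m)}$ has derivative $1/(k_\sigma^{(m)}c_\sigma^{(m)})\ge1/\rho$. Hence $I_m$ has Lebesgue measure at most $\rho\log G^{(m)}$. Summing over $m$ proves (a).

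(b) For large $K$, put

$$
T=\sum_{i=3}^K\frac1i,\qquad\tau=MT,\qquad L=\lceil K\tau\rceil.
$$

The features are a target $j_0$ and the members of disjoint blocks $B_{m,k}$, for $m\in[M]$ and $2\le k\le K$. Each block $B_{m,2}$ with $m\ge2$ has $L$ features, and every other block has one. Thus $K\le N\le M(K+L)$, and $\tau=(1+o(1))M\log N$.

Layer $l$ has three kinds of groups:

- a central group, consisting of $j_0$ and all blocks $B_{m,k}$ with $m<l$;
- the blocks $B_{l,k}$;
- a singleton for each feature of a block $B_{m,k}$ with $m>l$.

Layer 1 consists of singletons, and layer $l$ refines layer $l+1$. Give $B_{l,k}$ the budget $1/(k\tau)$ in layer $l$, and give $\{j_0\}$ the budget $1/\tau$ in layer 1. All other budgets equal one.

*Upper bound on $\rho$.* The set $\{j_0\}$ can satisfy (2) only for $u\le1/\tau$. For any other nonempty $\mathcal S$, take the largest $m$ such that $\mathcal S$ meets some $B_{m,k}$, and then the largest such $k$. The groups of $\mathcal S$ in layer $m$ are among the central group and $B_{m,2},\dots,B_{m,k}$. There are at most $k$ of them, and one has budget $1/(k\tau)$. Hence $\max_i\rho_i\le1/\tau$.

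*Lower bound on $\sigma$.* Set $x_{j_0}=1$, and let $x$ take the value

$$
x_{m,k}=\frac{M-m}{M}+\frac1\tau\sum_{i=k+1}^K\frac1i
$$

on $B_{m,k}$. Then $x_{m,K}=(M-m)/M$ and $x_{m,2}=(M-m+1)/M$.

Fix a layer $l$. If $l<M$, the block $B_{l+1,2}$ supplies $L$ active groups up to time $x_{l+1,2}=x_{l,K}$. If $l=M$, then $x_{l,K}=0$. In both cases $c_x^{(l)}(x_{l,K})\le1/L\le1/(K\tau)$.

For $2\le i<K$, the interval $(x_{l,i+1},x_{l,i}]$ has length $1/((i+1)\tau)$, and $k_x^{(l)}=i$ on it. Therefore

$$
c_x^{(l)}(x_{l,k})\le\frac1\tau\Big(\frac1K+\sum_{i=k}^{K-1}\frac1{i(i+1)}\Big)=\frac1{k\tau}.
$$

In particular $c_x^{(1)}(1)=c_x^{(1)}(x_{1,2})\le1/(2\tau)$, which is within the budget of $\{j_0\}$. The remaining constraints hold because $c_x^{(l)}(u)\le u\le1$. So $x$ is affordable, and Lemma 1 gives $\sigma_{j_0}\ge1$.

(c) Take the construction in (b) with $M-1$ layers and $N_0$ features. Replace $j_0$ by $\lceil N_0\log N_0\rceil$ copies that share its group in each of these layers. Add a layer of singletons with budgets one.

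The constraints in the old layers are unchanged, so $\max_i\rho_i\le1/\tau$ with $\tau=(M-1)T$. The vector $x$, extended by the value one on all copies, remains affordable. The copies form a fraction $1-o(1)$ of the features, and $\log N=(1+o(1))\log N_0$. ∎

### A.6. Proof of Theorem 4

We first prove a comparison bound. Suppose $e_g^{(m)}\le\lambda\tilde e_g^{(m)}+\eta^{(m)}$ for all $m$ and $g$, where $\lambda>0$ and $\eta^{(m)}\ge0$. Then

$$
\sigma_j(e)\le\lambda\sigma_j(\tilde e)+a,\qquad a=\max_m\alpha^{(m)}\eta^{(m)}. \tag{7}
$$

To see this, let $\sigma=\sigma(e)$ and $x=(\sigma-a)_+/\lambda$. For $v>0$ we have $k_x^{(m)}(v)=k_\sigma^{(m)}(a+\lambda v)$. Also $c_\sigma^{(m)}(a)\ge a/G^{(m)}$. So, whenever $x_j>0$,

$$
c_x^{(m)}(x_j)=\frac{c_\sigma^{(m)}(\sigma_j)-c_\sigma^{(m)}(a)}{\lambda}\le\frac{b^{(m)}_{h(m,j)}-a/G^{(m)}}{\lambda}\le\tilde b^{(m)}_{h(m,j)}.
$$

Thus $x$ is affordable for $\tilde e$, and Lemma 1 gives (7). Taking $\lambda=1$ in both directions proves the first assertion.

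Now condition on the data. Each $e_{gr}^{(m)}$ lies in $[0,G^{(m)}/\alpha_0^{(m)}]$. We may assume $\kappa\le1$. Put

$$
\theta=\sqrt\kappa,\qquad t=\log\frac{2\sum_mG^{(m)}}\gamma,\qquad\eta^{(m)}=\frac{G^{(m)}t}{\alpha_0^{(m)}R^{(m)}\theta},
$$

so that $\max_m\alpha^{(m)}\eta^{(m)}=\kappa/\theta=\theta$.

For a random variable $Z\in[0,1]$ and real $s$, convexity gives $\mathbb E\exp(sZ)\le\exp\{(\exp(s)-1)\mathbb EZ\}$. Apply Chernoff's bound to the rescaled runs with $s=\theta$ and $s=-\theta$. Use $\exp(\theta)-1\le\theta(1+\theta)$ and $1-\exp(-\theta)\ge\theta/(1+\theta)$. Each of the inequalities

$$
\bar e_g^{(m)}\le(1+\theta)\mu_g^{(m)}+\eta^{(m)},\qquad\mu_g^{(m)}\le(1+\theta)\big(\bar e_g^{(m)}+\eta^{(m)}\big)
$$

then fails with probability at most $\exp(-t)$. All of them hold with probability at least $1-\gamma$. On that event, (7) gives

$$
\sigma_j(\bar e)\le(1+\theta)\sigma_j(\mu)+\theta,\qquad\sigma_j(\mu)\le(1+\theta)\big(\sigma_j(\bar e)+\theta\big).
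$$

For $y\ge0$, both $\{(1+\theta)y\}\wedge1$ and $(y+\theta)\wedge1$ are at most $(y\wedge1)+\theta$. So the truncated scores differ by at most $2\theta$. ∎

### A.7. Proof of Theorem 5

Probabilities refer to $Q$, and relations between events hold almost surely. Suppose $\pi_j>\sigma_j$. Since $\mathcal S\subseteq\mathcal C_1$, we have $j\in\mathcal C_1$, so $\sigma_j=u_n<1$ for some $n\ge1$. Assume, for a contradiction, that $\pi_i\ge\sigma_i$ whenever $\sigma_i\le u_n$.

Say that $(m,g)$ is *exhausted at step $l$* if $g\in\mathcal C_l^{(m)}$ and $b_g^{(m)}=c_l^{(m)}$. Then $\mathcal C_l\setminus\mathcal C_{l+1}$ consists of the features of $\mathcal C_l$ that lie in such a group. Let

$$
D_l=\{\mathcal S\subseteq\mathcal C_l,\ \mathcal S\not\subseteq\mathcal C_{l+1}\}.
$$

We prove the following statements by induction on $l\le n$:

1. $Q(D_l)=\delta_l$.
2. $\pi_i=u_l$ for all $i\in\mathcal C_l\setminus\mathcal C_{l+1}$.
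3. If some $(m,g)$ is exhausted at step $l$, then $\mathcal S^{(m)}=\mathcal C_l^{(m)}$ on $D_l$.

Statement 2 for $l=n$ contradicts $\pi_j>\sigma_j$.

Assume the statements for all $s<l$, and put $D=\{\mathcal S\subseteq\mathcal C_l\}$. The events $D_1,\dots,D_{l-1},D$ partition the sample space. Let $(m,g)$ be exhausted at step $l$. Write

$$
E=\{g\in\mathcal S^{(m)}\},\qquad k_s=k_s^{(m)},\qquad\eta_s=Q(D_s\setminus E)\quad(s<l).
$$

The group contains a feature $i$ with $\sigma_i=u_l$, so $Q(E)\ge\pi_i\ge u_l$. Also $Q(E\cap D)=Q(E)-u_{l-1}+\sum_{s<l}\eta_s$.

We have $|\mathcal S^{(m)}|\le k_s$ on $D_s$ and $|\mathcal S^{(m)}|\le k_l$ on $D$. Using $b_g^{(m)}=\sum_{s\le l}\delta_s/k_s$, we obtain

$$
\begin{aligned}
b_g^{(m)}\ge\ell_g^{(m)}(Q)&\ge\sum_{s<l}\frac{\delta_s-\eta_s}{k_s}+\frac{Q(E\cap D)}{k_l}\\
&=b_g^{(m)}+\sum_{s<l}\eta_s\Big(\frac1{k_l}-\frac1{k_s}\Big)+\frac{Q(E)-u_l}{k_l}.
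\end{aligned}
$$

The added terms are nonnegative, so equality holds throughout. It follows that

- $Q(E)=u_l$;
- $\mathcal S^{(m)}=\mathcal C_l^{(m)}$ on $E\cap D$;
- $\eta_s=0$ whenever $k_s>k_l$.

We next show that $\eta_s=0$ also when $k_s=k_l$. Choose $(m',g')$ exhausted at step $s$. The set $\mathcal A_{g'}^{(m')}$ meets $\mathcal C_s$ and is disjoint from $\mathcal C_l$. If layer $m$ refined layer $m'$, some group of layer $m$ would have the same two properties, giving $k_s>k_l$. So layer $m'$ refines layer $m$. By statement 3, $\mathcal S^{(m')}=\mathcal C_s^{(m')}$ on $D_s$. Hence $\mathcal S^{(m)}=\mathcal C_s^{(m)}\ni g$ on $D_s$, and $\eta_s=0$.

We conclude that $Q(E\cap D)=\delta_l$ for every pair exhausted at step $l$. Take two such pairs $(m,g)$ and $(m',g')$, with events $E$ and $E'$, labeled so that layer $m'$ refines layer $m$. On $E'\cap D$ we have $\mathcal S^{(m')}=\mathcal C_l^{(m')}$, and hence $g\in\mathcal S^{(m)}$. So $E'\cap D\subseteq E\cap D$. These events have equal probability and therefore coincide.

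The event $D_l$ is the union of the events $E\cap D$ over the exhausted pairs. This proves statements 1 and 3. Finally, each $i\in\mathcal C_l\setminus\mathcal C_{l+1}$ lies in an exhausted group, so $u_l\le\pi_i\le Q(E)=u_l$. This proves statement 2. ∎

### A.8. Proof of Theorem 6

(a) Write $\mathcal T=\mathcal T_p$. If $\mathcal T$ is empty, output $\mathcal F(1)$. Otherwise, for each $j\in\mathcal T$, choose a certified law attaining $\pi_j^*$. One exists because the certified laws form a nonempty compact polytope. Let $P_j$ be this law conditioned on $j\in\mathcal S$.

Every load of $P_j$ is at most $1/p$ times the corresponding budget. In particular,

$$
w_j^{(m)}:=\mathbb E_{P_j}\frac1{|\mathcal S^{(m)}|}=\ell^{(m)}_{h(m,j)}(P_j)\le\frac{b^{(m)}_{h(m,j)}}p .
$$

For each $m$, let $j_m$ minimize $w_j^{(m)}$ over $j\in\mathcal T$. Draw $\mathcal S_m\sim P_{j_m}$ independently, and set

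$$
\mathcal W=\mathcal T\cup\mathcal S_1\cup\dots\cup\mathcal S_M .
$$

Suppose $g=h(m,j)$ for some $j\in\mathcal T$. Since $\mathcal W\supseteq\mathcal S_m$, the load of $g$ under $\mathcal W$ is at most $w_{j_m}^{(m)}\le w_j^{(m)}\le b_g^{(m)}/p$. For $g\notin\mathcal T^{(m)}$,

$$
\frac{\mathbb I\{g\in\mathcal W^{(m)}\}}{|\mathcal W^{(m)}|}\le\sum_{l=1}^M\frac{\mathbb I\{g\in\mathcal S_l^{(m)}\}}{|\mathcal S_l^{(m)}|},
$$

so its load is at most $Mb_g^{(m)}/p$.

The law that outputs $\mathcal W$ with probability $p/M$, and the empty set otherwise, is therefore certified. By Theorem 1(a), we may add $\mathcal F(1)$ to its output.

(b) Let $K=M-d$, $\mathcal X=(\mathbb Z/d\mathbb Z)^K$ and $q=|\mathcal X|$. Let $v_1,\dots,v_K$ be the unit vectors of $\mathcal X$. For large integers $L$ and $Z$, take the following features:

- *targets* $t_1,\dots,t_K$;
- *carriers* $(k,x,a)\in[K]\times\mathcal X\times[L]$, where $k$ is called the type;
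- $Z$ *background* features.

There are $d$ *resource layers*, indexed by $i=0,\dots,d-1$. In resource layer $i$, the carrier $(k,x,a)$ belongs to the resource group labeled $(i,x+iv_k)$. Each resource group has budget $1/(qZ)$. Targets and background features are singletons.

There are also $K$ *target layers*. In target layer $k$, the target $t_k$ is a singleton with budget $1/L$. Each carrier of type $k$ is a singleton, and all other features form one group. Every budget not specified so far equals one.

*Each target lies in $\mathcal T_1$.* Fix $k$ and draw $x$ uniformly from $\mathcal X$. Select $t_k$, the $L$ carriers $(k,x,a)$, and all background features. A given resource group is selected with probability $1/q$, and at least $Z$ groups of its layer are selected. At least $L$ groups of target layer $k$ are selected. Since every load is at most one, all other constraints hold as well. So this law is certified, and $\pi_{t_k}^*=1$.

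*The targets compete.* Let $Q$ be any certified law. Let $Y$ be the total number of selected resource groups, and let $J$ be the set of types for which some carrier is selected.

A resource layer has $q+K+Z$ groups. Each resource group is therefore selected with probability at most $(q+K+Z)/(qZ)$, and

$$
\mathbb E_QY\le d\Big(1+\frac{q+K}Z\Big). \tag{8}
$$

If $t_k$ is selected and $k\notin J$, then at most two groups of target layer $k$ are selected. The budget of $t_k$ gives

$$
\pi_{t_k}(Q)\le Q(k\in J)+2/L. \tag{9}
$$

Choose one selected carrier of each type in $J$. Form the bipartite graph that joins each of these carriers to its $d$ resource groups. It has $d|J|$ edges and at most $|J|+Y$ vertices.

This graph has no cycle. A passage through the carrier of type $k$ leads from a group $(i,y)$ to the group $(i',y+(i'-i)v_k)$ with $i'\ne i$. It changes the $k$-th coordinate of $y$ and no other. A cycle uses each type at most once, so it cannot return to its starting label.

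A forest has no more edges than vertices, so $(d-1)|J|\le Y$. Together with (8) and (9), this gives

$$
\min_k\pi_{t_k}(Q)\le\frac{\mathbb E_Q|J|}K+\frac2L\le\frac d{(d-1)K}\Big(1+\frac{q+K}Z\Big)+\frac2L .
$$

Taking $L$ and $Z$ large completes the proof. ∎
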